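\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,float,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title{The minimax price of tuning the shrinkage degree\\ in $L_2$-re-scale boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$L_2$-re-scale boosting ($L_2$-RBoosting) multiplies its current estimate by $1-2/(k+u)$ before the $k$-th line search. Xu, Lin, Wang and Xu proposed to select this shrinkage degree on a validation set, and stated that the selection costs $\mathcal O(\log m/m)$ with $m$ samples. We show that this is false in general and determine the true cost. With $N\le\infty$ candidates $u=1,2,\dots$, at most $K$ iterations and a dictionary of $n$ weak learners that is polynomially larger than $K$, the minimax price of competing with the best $u$ is of order $\min\{\log N,K\log n,m\}/m$. The same formula, with $N=\infty$, holds on every interval of values of $u$. The lower bound applies to all estimators and allows any constant in front of the oracle risk. Thus tuning one scalar is as hard as selecting the best $K$ weak learners out of $n$. We also give a problem on which a fixed $u$ has risk $\mathcal O(1/m)$ while validation has risk bounded away from zero. The proofs construct a dictionary on which RBoosting, run on a random sample, reads the digits of $1/u$ and outputs them as predictions at unobserved points.
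\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{oosting} builds an accurate predictor by adding weak learners one at a time. For the squared loss, each step fits the current residual with one element of a dictionary \cite{Friedman,BY}. Re-scale boosting (RBoosting) \cite{Lin}, a relative of the relaxed greedy algorithms \cite{Barron,Temlyakov}, shrinks the whole estimate by a factor $1-\alpha_k$ before each line search. This improves the worst-case convergence rate, but it leaves the user with a shrinkage degree $\alpha_k=2/(k+u)$ to choose.

Xu et al.\ \cite{Xu} studied this choice and recommended a sample split. Their justification \cite[Sec.~III-C]{Xu} is an oracle inequality of the form
\begin{equation}\label{claim}
\text{risk of the selected estimate}\le(1+\delta)\,(\text{risk of the best shrinkage degree})+C\frac{\log m}{m},
\end{equation}
where $C$ depends neither on the dictionary nor on the number of iterations. It is stated for a continuum of candidates, as an adaptation of a theorem for finitely many candidates \cite[Th.~7.1]{Gyorfi}.

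There are good reasons to expect \eqref{claim}. Lecu\'e and Mitchell \cite{LM} treated infinite candidate sets by entropy methods. Feng and Simon \cite{FS} showed that each hyperparameter costs a nearly parametric term when the estimate is Lipschitz in it. A greedy estimate, however, jumps whenever a selected weak learner changes, so the latter result does not apply.

The known lower bounds do not decide the question either. Competing with $N$ arbitrary functions costs $\log N/m$ \cite{Tsybakov}, but the candidates here are outputs of one algorithm on one sample. In data-driven algorithm design \cite{GR}, Balcan and Sharma \cite{BS} bounded the complexity of tuning trees and boosted trees from above. Lower bounds on shattering dimensions were recently obtained for structured training objectives \cite{LNN,NN} and for the step size of gradient descent \cite[Th.~L.2]{Sharma}. These are the closest results that we know. They concern tuning across many problem instances, each of which is written down exactly by an adversary. In \eqref{claim} there is one random training sample, and the oracle must fix its parameter before that sample is drawn.

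The purpose of this paper is to find the best remainder that can replace $\log m/m$ in \eqref{claim}. For $K$ iterations and $n$ weak learners, we prove that it is of order $\min\{1,K\log n/m\}$, whether $u$ ranges over the integers or over an interval. Validation attains this order, and no estimator improves on it. We further show that validation can incur this loss on a problem where the oracle has an almost parametric risk. The same conclusions hold for a learning rate tuned over $(0,1]$.

Storing many bits in one real parameter is the bit extraction idea of Bartlett, Maiorov and Meir \cite{BMM}, which is also used in \cite{LNN}. Our task is to make an unmodified boosting algorithm perform the extraction. It must do so to exponential precision, although the empirical inner products fluctuate with the sample.

The paper proceeds as follows. Section II describes the algorithm and defines the price of tuning. Section III states and discusses the results. Section IV contains the proofs, and Section V concludes.

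\section{$L_2$-RBoosting and the selection of its shrinkage degree}

Let $\rho$ be a distribution on $\mathcal X\times[-1,1]$ with marginal $\rho_X$ and regression function $f_\rho$. We observe $2m$ independent samples. The first $m$ form the learning set and the others form the validation set. Write $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ for the empirical inner product and norm on the learning set. Let $\pi$ denote clipping to $[-1,1]$. The risk of an estimate is its excess generalization error after clipping,
$$
\cR(f)=\int(\pi f-f_\rho)^2\,d\rho_X .
$$

\begin{algorithm}[H]\caption{$L_2$-RBoosting}\label{alg}
\begin{algorithmic}
\STATE Step 1 (Initialization): Take a finite dictionary $S$ and a number $u\ge1$. Put $\alpha_k=2/(k+u)$ and $f_0=0$.
\STATE Step 2 (Projection of gradient): Among the $g\in S$ with $\|g\|_m>0$, let $g_k$ maximize $|\langle y-f_{k-1},g\rangle_m|/\|g\|_m$. Ties are broken by any fixed rule.
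\STATE Step 3 (Re-scaled line search): Put
$$
f_k=(1-\alpha_k)f_{k-1}+\frac{\langle y-(1-\alpha_k)f_{k-1},g_k\rangle_m}{\|g_k\|_m^2}\,g_k .
$$
\STATE Step 4 (Iteration): Perform Steps 2 and 3 for $k=1,2,\dots$, and denote the outputs by $f_{u,k}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
This is Algorithm 2 of \cite{Xu}. We have made explicit the normalization $\|g\|_m=1$, under which the coefficient used there is the exact line search. Multiplying a weak learner by a nonzero constant does not change the output, so one may always assume $|g|\le1$. We read \eqref{claim} with clipped estimates, since \cite[Th.~7.1]{Gyorfi} requires bounded candidates.
\end{remark}

We consider two kinds of candidate sets $U$. In the \emph{integer case}, $U=\{1,\dots,N\}$, or $U=\mathbf N$ and $N=\infty$. In the \emph{interval case}, $U\subseteq[1,\infty)$ is an interval of positive length, and we put $N=\infty$.

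Given $K$, the \emph{hold-out estimate} is $\hat f=f_{\hat u,\hat k}$. Here $(\hat u,\hat k)\in U\times\{1,\dots,K\}$ is any measurable choice that minimizes the mean squared validation error of $\pi f_{u,k}$ to within $1/m$. The tolerance ensures that a choice exists.

\begin{definition}
For $L>1$, the \emph{price of tuning} is
$$
\Delta_L(U,K,n,m)=\sup_{\mathcal X,\ |S|\le n}\ \inf_{\tilde f}\ \sup_\rho
\Big\{\E\cR(\tilde f)-L\inf_{u\in U,\,k\le K}\E\cR(f_{u,k})\Big\},
$$
where $\tilde f$ ranges over all estimators based on the $2m$ samples.
\end{definition}

The estimator $\tilde f$ may depend on $S$ and need not be a boosting estimate. Cross-validation, refitting and aggregation are all covered. Inequality \eqref{claim} would imply $\Delta_{1+\delta}=\mathcal O(\log m/m)$.

\section{Theoretical behaviors}

We first determine the price of tuning. We then show how much the hold-out estimate can overfit, and finally state the property of RBoosting that lies behind both results. In the interval case, the constants may depend on the interval. In the integer case, they do not depend on $N$.

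\subsection{The price of tuning the shrinkage degree}

\begin{theorem}\label{T1}
For every $L>1$ there are $c,C>0$ with the following property. If $K,m\ge C$, $N\ge K$, $n\ge(2K)^6$ and $n^K\ge m$, then in both cases
$$
c\,\frac{\min\{\log N,\ K\log n,\ m\}}{m}\le\Delta_L(U,K,n,m)\le
C\,\frac{\min\{\log N,\ K\log n,\ m\}}{m}.
$$
The hold-out estimate attains the upper bound. The lower bound holds already for noiseless distributions.
\end{theorem}

Several comments are in order. For infinite $U$, the order $K\log n/m$ is the familiar price of competing with all $K$-term linear combinations of $n$ functions \cite{RT}. In the worst case, nothing is gained by restricting these combinations to the one-parameter family produced by RBoosting.

The oracle in our lower bound uses one value of $k$, known in advance, so the whole price is due to $u$. The input space is finite and can be placed in $\mathbf R$. Enlarging the candidate family, for instance to all sequences $\alpha_k\in[0,1]$, can only increase the price. Hence \eqref{claim} fails for every $\delta$, and no other selection rule can repair it.

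The upper bound supplies a valid replacement. When $n$ is polynomial in $m$, its remainder is $\mathcal O(K\log m/m)$. A term of this size is already present in the final risk bound of \cite[Sec.~III-C]{Xu}, so that bound is not contradicted. Competing with the best point of a small grid, such as the one in the experiments of \cite{Xu}, also remains cheap.

\subsection{Overfitting of the validation set}

In Theorem \ref{T1}, the oracle wins because its choice of $u$ carries information about $f_\rho$. The next result shows a second effect: the hold-out choice of $u$ can memorize the validation noise.

\begin{theorem}\label{T2}
There are $c,C>0$ with the following property. Let $K\ge C$ be even, $n\ge(2K)^6$, $K\log n\le cm$ and $N\ge n^{3K}$. Then there are a dictionary of at most $n$ weak learners and a distribution for which every hold-out estimate satisfies
$$
\E\cR(\hat f)\ge c\,\frac{K\log n}{m},
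$$
whereas some fixed $u\in U$ satisfies
$$
\E\cR(f_{u,K})\le
\begin{cases}
C/m&\text{in the integer case},\\[2pt]
C\log n/m+C(K\log n/m)^2&\text{in the interval case}.
\end{cases}
$$
\end{theorem}

Take $n=(2K)^6$. For $U=\mathbf N$ and $K\asymp m/\log m$, the hold-out risk is bounded away from zero while the oracle risk is $\mathcal O(1/m)$.

The effect is also present in the regime of \cite{Xu}, where $u$ is bounded and $K$ is about $\sqrt m$. Take $U=[2,3]$ and let $K$ be a small multiple of $\sqrt{m/\log m}$. The oracle risk is then $\mathcal O(\log m/m)$, and the hold-out risk is at least of order $\sqrt{\log m/m}$. In this example, $f_\rho$ is as close as we wish, in the uniform norm, to a sum of two weak learners bounded by one. The approximation hypothesis of \cite{Xu} therefore holds with constant $2$. So the power $m^{-1/2}$ in their rate for the adaptive estimate cannot be improved, even on problems where a fixed shrinkage degree is almost parametric.

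\subsection{Relationship between the shrinkage degree and the estimate}

Both lower bounds follow from the next theorem. It says that a deterministic choice of $u$ prescribes the predictions at about $K\log n$ points. We call a point \emph{observed} if it occurs in the learning set.

\begin{theorem}\label{T3}
Let $K\ge4$ be even, let $\ell$ be an integer with $2^\ell\ge K$, and let $0<\epsilon\le1$. In the integer case, let $J=K$ and assume $N\ge2^{18K\ell}$. In the interval case, let $J$ be an integer with $2\le J<K$, and assume that $K$ exceeds a constant depending on $U$. Put
$$
P=(K/2-1)\ell,\qquad \Lambda=\ell\,(48K/J)^2,\qquad \zeta=2^{-K\ell},
$$
and assume $2J\Lambda\le m$. Then there exist
\begin{itemize}
\item a finite probability space $(\mathcal X,\rho_X)$ and a set $W\subset\mathcal X$ of $P$ points of mass $\epsilon/m$ each,
\item deterministic responses on $\mathcal X\setminus W$ and a dictionary of at most $2^{6\ell}$ weak learners,
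\item deterministic numbers $u_\sigma\in U$ indexed by $\sigma\in\{-1,0,1\}^W$,
\item an event $\Omega$, determined by the inputs of the learning set, of probability at least $1-2^{-6\ell}$,
\end{itemize}
such that the following statements hold for all $\sigma$, whatever the responses on $W$.

(a) On $\Omega$, $f_{u_\sigma,K}(w)=0$ for observed $w\in W$, and $|f_{u_\sigma,K}(w)-\sigma(w)|\le\zeta$ for unobserved $w\in W$.

(b) On $\Omega$, $|f_{u_\sigma,K}-f_\rho|\le\tau$ on $\mathcal X\setminus W$, where $\tau$ is a fixed function with $m\int_{\mathcal X\setminus W}\tau^2d\rho_X\le\Xi$. Here $\Xi=C_0$ in the integer case, $\Xi=C_0J\ell$ in the interval case, and $C_0=2\cdot10^5$.

(c) The weak learners and $f_\rho$ vanish outside a common set of mass at most $2J\Lambda/m$.
\end{theorem}

Finally, consider boosting with a learning rate $\nu$ \cite{Friedman}. This is Algorithm \ref{alg} with $\alpha_k=0$ and with the coefficient of $g_k$ multiplied by $\nu$.

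\begin{proposition}\label{P1}
For the selection of $\nu\in(0,1]$, Theorems \ref{T1}--\ref{T3} hold in the form stated for the integer case with $N=\infty$.
\end{proposition}

\section{Proofs}

We begin with Theorem \ref{T3}. The construction uses three kinds of points. The \emph{drivers} carry almost all of the empirical norm of the selected learners. Each line search fits one driver, so the step size does not depend on how often that driver occurs in the sample. The \emph{registers} carry tiny values. They hold the unread digits of the parameter and decide between learners that are otherwise tied. The \emph{rare points}, which form $W$, receive the decoded digits.

\subsection{Re-scaled variables}

Put $\theta=1/u$, $A_0=0$ and
$$
A_k=\prod_{j=2}^k\frac1{1-\alpha_j}=\frac{(k+u)(k+u-1)}{u(u+1)}
=\frac{(1+k\theta)(1+(k-1)\theta)}{1+\theta},\qquad k\ge1 .
$$
Thus $A_1=1$ and $A_2=1+2\theta$. For $k\ge2$, the increments $A_k-A_{k-1}$ increase with $k$ and are at least $2\theta$. In terms of $F_k=A_kf_k$, Step 3 reads
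\begin{equation}\label{update}
F_k=F_{k-1}+b_kg_k,\qquad b_k=\langle A_ky-F_{k-1},g_k\rangle_m/\|g_k\|_m^2 .
\end{equation}
Let $R_0=y$ and $R_k=A_ky-F_k$ for $k\ge1$. Step 2 maximizes the \emph{score}
$$
\Big|\sum_{j=1}^mR_{k-1}(x_j)g(x_j)\Big|\Big/\Big(\sum_{j=1}^mg(x_j)^2\Big)^{1/2},
$$
where $y(x_j)$ stands for $y_j$. Define
$$
G=2K^33^\ell,\qquad Q=100G,\qquad \lambda=Q^{-K-1},\qquad H=4\sqrt\Lambda .
$$
In the integer case, put $\theta_0=0$. In the interval case, fix an interior point $u_0$ of $U$ and put $\theta_0=1/u_0$. In that case we take $K\ge u_0$ so large that $1/\theta\in U$ for all $\theta\in[\theta_0,\theta_0+1/K]$. A superscript $0$ denotes evaluation at $\theta_0$.

For $2\le k\le K$, call $s$ \emph{admissible} if $s=0$ in the integer case, and if $0\le s\le k-2$ in the interval case. Put
$$
p_{k,s}=A_{k-1}-A_s,\qquad q_{k,s}=A_k-A_s ,
$$
and also $p_{1,0}=q_{1,0}=1$.

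\begin{lemma}\label{L1}
Let $\theta\in[\theta_0,\theta_0+\lambda]$, $2\le k\le K$, and let $s$ be admissible.

(i) We have $1/K\le p_{k,s}\le q_{k,s}\le A_K\le K^2$.

(ii) The ratios $p_{k,s}/p^0_{k,s}$, $q_{k,s}/q^0_{k,s}$ and $A_K/A_K^0$ lie in $[1,1+3K\lambda]$.

(iii) Let $\xi=d/p^0_{k,s}$ and $\xi'=d'/p^0_{k,s'}$, where $s'$ is admissible, $d,d'\in\{G+1,\dots,G+3^\ell\}$ and $(d,s)\ne(d',s')$. Then $|\xi-\xi'|\ge\xi/(3G)$.
\end{lemma}

\begin{IEEEproof}
We have $A_K\le K(K+1)/2$ and $p_{k,0}\ge1$. In the interval case, all increments of $A_0,A_1,\dots$ are at least $\min\{1,2\theta_0\}\ge1/K$. This gives (i).

For $1\le k\le K$, the derivative of $\log A_k$ in $\theta$ lies in $[0,2K]$. For $1\le s<k$,
$$
A_k-A_s=(k-s)\,\theta\,\frac{2+(k+s-1)\theta}{1+\theta}.
$$
Its logarithmic derivative lies in $[0,2/\theta]$, and $2/\theta\le2K$ in the interval case. Since $e^{2K\lambda}\le1+3K\lambda$, we obtain (ii).

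For (iii), it suffices to show that the larger of $\xi,\xi'$ is at least $1+1/(2G)$ times the smaller. This is clear if $s=s'$. Otherwise $p^0_{k,s}$ and $p^0_{k,s'}$ differ by at least $1/K$, hence by a factor of at least $1+K^{-3}$. The numbers $d,d'$ differ by a factor of at most $1+K^{-3}/2$. The quotient of these two bounds is at least $1+K^{-3}/3\ge1+1/(2G)$.
\end{IEEEproof}

\subsection{The construction}

\emph{The distribution.} The space $\mathcal X$ consists of the following points.
\begin{itemize}
\item There are $J$ drivers, each of mass $\Lambda/m$ and with response $1$.
\item There are registers $z_1,\dots,z_{K+1}$, each of mass $8\ell/m$. The response is $\eta$ at $z_1$ and $0$ at the others. The small number $\eta>0$ will be fixed last.
\item There are $P$ rare points, each of mass $\epsilon/m$. They are divided into $K/2-1$ blocks of size $\ell$.
\item One further point carries the remaining mass. Its response is $0$, and all learners vanish there.
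\end{itemize}
As $J\Lambda\ge2304K\ell$, the first three groups have total mass at most $2J\Lambda/m\le1$. This gives (c). We index each block twice, so that the blocks are $W_3=W_4$, $W_5=W_6,\dots,W_{K-1}=W_K$.

Write $\#x$ for the number of occurrences of $x$ in the learning set. Let $\Omega$ be the event that every driver $a$ has $\Lambda/2\le\#a\le2\Lambda$, every register is observed, and every block receives at most $8\ell$ samples. By the Chernoff bounds,
$$
\mathbf P(\Omega^c)\le2Je^{-\Lambda/8}+(K+1)e^{-8\ell}+(K/2-1)2^{-8\ell}\le4K2^{-8\ell}\le2^{-6\ell}.
$$

\emph{The dictionary.} Each learner has a driver $a$ and a \emph{stage} $t\in\{1,\dots,K\}$. It equals $1$ at $a$, $0$ at the other drivers, and $\eta^ih_i$ at $z_i$. For each driver there is one learner of stage 1 and one of stage 2. They vanish on $W$ and have the coefficients
$$
\begin{array}{c|cccc}
&h_1&h_2&h_i\ (3\le i\le K)&h_{K+1}\\\hline
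\text{stage 1}&1&-1&(1+2\theta_0)/(2\lambda)&0\\
\text{stage 2}&1/2&1&-1/(2\lambda)&0
\end{array}
$$
Fix a bijection $d:\{-1,0,1\}^\ell\to\{G+1,\dots,G+3^\ell\}$. For each driver and each $t\ge3$, there is one learner for every label $(s,v,I)$, where $s$ is admissible for $t$, $v\in\{-1,0,1\}^{W_t}$ and $I\subseteq W_t$. Its coefficients are
$$
h_1=\tfrac12,\quad h_i=0\ \ (2\le i<t),\quad
h_t=\frac{d(v)Q^{-t}}{p^0_{t,s}},\quad
h_i=\frac{d(v)Q^{-t}}{q^0_{t,s}}\ \ (t<i\le K),\quad h_{K+1}=\ell-|I| .
$$
It vanishes on $W\setminus I$, and at $w\in I$ it takes the value
\begin{equation}\label{payload}
\frac{A_K^0}{q^0_{t,s}}\Big((-1)^tH+\frac{v(w)}2\Big).
\end{equation}
The number of learners is at most $K^36^\ell\le2^{6\ell}$.

\emph{The parameters.} Given $\sigma$, put
$$
d_t=d(\sigma|_{W_t}),\qquad \omega=\sum_{t=3}^Kd_tQ^{-t}\in[Q^{-3},1].
$$
In the interval case, let $u_\sigma=1/(\theta_0+\lambda\omega)$. In the integer case, let $u_\sigma=\lceil1/(\lambda\omega)\rceil$. Since $\ell\ge2$, we have $Q\le200\cdot24^\ell\le2^{9\ell}$, so this integer is at most $Q^{K+4}\le2^{18K\ell}$. In both cases $u_\sigma\in U$, and $\theta=1/u_\sigma$ satisfies
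\begin{equation}\label{code}
\theta\in[\theta_0,\theta_0+\lambda],\qquad\Big|\frac{\theta-\theta_0}{\lambda}-\omega\Big|\le\lambda .
\end{equation}

\subsection{The path of the algorithm}

Run the algorithm with $u=u_\sigma$. At step $k$, let $s(a)$ be the last earlier step that used the driver $a$, with $s(a)=0$ if there is none. Call a learner with driver $a$ \emph{correct at step $k$} if
\begin{itemize}
\item its stage is $k$;
\item for $k\ge2$, $s(a)$ is admissible for $k$;
\item for $k\ge3$, its label is $(s(a),\sigma|_{W_k},I_k)$, where $I_k$ is the set of unobserved points of $W_k$.
\end{itemize}

\begin{lemma}\label{L2}
For all sufficiently small $\eta$, on $\Omega$ and for every $\sigma$, each of the first $K$ steps selects a correct learner. Moreover, at every step $2\le k\le K$, the selected driver maximizes $(A_{k-1}-A_{s(a)})\sqrt{\#a}$.
\end{lemma}

\begin{IEEEproof}
We use induction on $k$ and let $\eta\to0$ with all other parameters fixed. There are finitely many patterns $\sigma$, count vectors and sequences of drivers. The responses on $W$ enter only through the bound $|y|\le1$. Hence all terms $o(1)$ below are uniform, and one choice of $\eta$ serves for all samples in $\Omega$.

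Suppose that the steps before $k$ were correct. The learners used so far vanish at the observed rare points. If step $t<k$ used the driver $a$, then \eqref{update} gives
$$
b_t=\frac{(A_t-F_{t-1}(a))\,\#a+\mathcal O(\eta^2)}{\#a+\mathcal O(\eta^2)}=A_t-F_{t-1}(a)+o(1).
$$
Write $q_t$ for $q_{t,s}$, where $s$ is the value of $s(a)$ at step $t$. It follows that
\begin{equation}\label{state}
b_t=q_t+o(1),\qquad F_{k-1}(a)=A_{s(a)}+o(1),\qquad R_{k-1}(z_i)=\eta^i(r_i+o(1)).
\end{equation}
The numbers $r_i$ are obtained by replacing each $b_t$ by $q_t$, and they do not involve $\eta$.

\emph{Step 1: the driver.} Put $A=A_{k-1}$ if $k\ge2$, and $A=1$ if $k=1$. Let
$$
p(a)=A-A_{s(a)},\qquad \Gamma=\max_ap(a)\sqrt{\#a}.
$$
An unused driver has $p(a)=A$. If all drivers have been used, we are in the interval case and some driver has $1\le s(a)\le k-J$. Since $A_s/A_{k-1}\le(s+u)/(k-1+u)$ for $s\le k-1$, and $u\le K$, this driver has $p(a)\ge A(J-1)/(2K)$. In either situation,
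\begin{equation}\label{gamma}
\Gamma\ge A\,\frac J{4K}\sqrt{\Lambda/2}=3A\sqrt{8\ell}.
\end{equation}

A learner with driver $a$ that vanishes at all observed rare points has score $p(a)\sqrt{\#a}+o(1)$. For any other learner, \eqref{payload} shows that the denominator of the score is at least $H-\frac12\ge2\sqrt{2\Lambda}$. Its driver and the registers then contribute at most $\Gamma/2+o(1)$ to the score. By the Cauchy--Schwarz inequality and \eqref{gamma}, its block contributes at most $A\sqrt{8\ell}\le\Gamma/3$.

Consequently, the selected learner vanishes at all observed rare points, and its driver $a$ attains $\Gamma$. In particular $p(a)>0$, so $s(a)\le k-2$ when $k\ge2$. In the integer case, a used driver $a'$ has $p(a')\le A_K-1\le3K\lambda<1/2$, while an unused one exists and has $p(a')\ge1$. The counts differ by a factor of at most $4$, so $s(a)=0$. Thus there is a correct learner $g^*$ with driver $a$. We write $p=p(a)=p_{k,s(a)}$.

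\emph{Step 2: comparison of two learners.} Let $g\ne g^*$ have the same driver and vanish at all observed rare points. On the learning set, $g$ and $g^*$ differ only at registers. Let $i$ be the first index with $h_i\ne h_i^*$. Put $X=\sum_jR_{k-1}(x_j)g(x_j)$ and $Y=\sum_jg(x_j)^2$, and define $X^*,Y^*$ likewise. Then $X,X^*\to p\,\#a$ and $Y,Y^*\to\#a$. The terms from the driver and from earlier registers cancel exactly in the differences, so
$$
X^*-X=\eta^{2i}\,\#z_i\,\big(r_i(h_i^*-h_i)+o(1)\big),\qquad
Y^*-Y=\eta^{2i}\,\#z_i\,\big(h_i^{*2}-h_i^2+o(1)\big).
$$
The difference of the squared scores is therefore
$$
\frac{(X^*-X)(X^*+X)}{Y^*}-\frac{X^2(Y^*-Y)}{YY^*}
=\eta^{2i}\,\#z_i\,\big((r_i-ph_i)^2-(r_i-ph_i^*)^2+o(1)\big).
$$
To exclude $g$, it suffices to prove
\begin{equation}\label{near}
|r_i-ph_i^*|<|r_i-ph_i| .
\end{equation}

\emph{Step 3: the contents of the registers.} At step 1 we have $r_1=p=1$. At a step $k\ge2$, the sum $\sum_{t<k}q_t$ telescopes to $\sum_{a'}A_{s(a')}$. This is at least $A_{k-1}+A_{s(a)}$, because $a$ was not used at step $k-1$. Every learner has $h_1\ge1/2$, so
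\begin{equation}\label{r1}
r_1\le A_{k-1}-\tfrac12(A_{k-1}+A_{s(a)})=p/2 .
\end{equation}
At step 2 we have $r_2=p=1$. At all later steps, $r_2=1-A_2\le0$.

Now let $k\ge3$. Since $q_1=1$ and $q_2=1+2\theta$, the first two steps contribute $(\theta-\theta_0)/\lambda$ to $r_k$. Hence
$$
r_k=\frac{\theta-\theta_0}\lambda-\sum_{t=3}^{k-1}\frac{q_t}{q_t^0}\,d_tQ^{-t}.
$$
By \eqref{code}, Lemma \ref{L1}(ii) and $d_t\le2G$,
$$
|r_k-d_kQ^{-k}|\le4K\lambda+\frac{2G}{Q-1}Q^{-k}\le\frac{Q^{-k}}{30}.
$$
The same lemma gives $0\le ph_k^*-d_kQ^{-k}\le6KG\lambda Q^{-k}\le Q^{-k}/30$. Thus
\begin{equation}\label{read}
|r_k-ph_k^*|\le Q^{-k}/15 .
\end{equation}
This estimate also held at each earlier step $t\ge3$. That step subtracted $q_th_t^*$ from $r_t$, and $q_t$ is at least the corresponding value of $p$. Subsequent learners vanish at $z_t$. At step $k$ we therefore have
\begin{equation}\label{old}
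r_t\le Q^{-t}\qquad(3\le t<k).
\end{equation}

\emph{Step 4: verification of \eqref{near}.} Let $t$ be the stage of $g$. The following cases are exhaustive.
\begin{itemize}
\item If $t=1<k$, then $i=1$, $h_1=1$ and $h_1^*=1/2$. Use \eqref{r1}.
\item If $t=2<k$, then $i=2$, $h_2=1$, $h_2^*=0$ and $r_2\le0$.
\item If $3\le t<k$, then $i=t$ and $h_t^*=0$. By Lemma \ref{L1}(i), $ph_t\ge GQ^{-t}/K^3>2Q^{-t}$. Use \eqref{old}.
\item If $k\le2$ and $t>k$, then $i=k$ and $r_k=ph_k^*$.
\item Let $k\ge3$, and suppose that either $t>k$, or $t=k$ and the pair $(s,v)$ is incorrect. Then $i=k$ and $|h_k-h_k^*|\ge h_k^*/(3G)$, because $h_k=0$ or by Lemma \ref{L1}(iii). Hence $|ph_k-ph_k^*|\ge Q^{-k}/3$. Use \eqref{read}.
\item If $t=k\ge3$ and only $I$ is incorrect, then $I\subsetneq I_k$. So $i=K+1$ and $h_i>h_i^*\ge0$, while $r_i\le0$.
\end{itemize}
In every case \eqref{near} holds. The selected learner is thus $g^*$, which completes the induction.
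\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T3}]
It remains to prove (a) and (b). By Lemma \ref{L2}, $f_K$ vanishes at the observed rare points. An unobserved point $w\in W_{2j+1}$ is affected only by steps $2j+1$ and $2j+2$. By \eqref{payload} and \eqref{state},
$$
f_K(w)=\sum_{t=2j+1}^{2j+2}\frac{q_tA_K^0}{q_t^0A_K}\Big((-1)^tH+\frac{\sigma(w)}2\Big)+o(1).
$$
The two prefactors are within $3K\lambda$ of $1$, and $H\le96K\sqrt\ell$. Hence
$$
|f_K(w)-\sigma(w)|\le6K\lambda(H+1)+o(1)\le Q^{-K}+o(1)\le\zeta
$$
for small $\eta$. This proves (a).

At the registers, $f_K-f_\rho=\mathcal O(\eta)$, so we may take $\tau=\zeta$ there. At the remaining point outside the drivers we take $\tau=0$. In the integer case, every driver is used exactly once. Thus $|1-f_K(a)|\le1-1/A_K+o(1)\le\zeta$, and (b) follows.

In the interval case, put $\delta=A_K-A_{K-1}=\alpha_KA_K\le2A_K/K$. Some driver $a'$ is used twice among the last $J+1$ steps. At the later of these two steps, say $k$, we have $p(a')\le J\delta$. Since $a'$ attains $\Gamma$, every driver has $p(a)\le2J\delta$ at that step. The last step $s$ that uses $a$, with $s=0$ if there is none, therefore satisfies
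$$
0\le A_K-A_s\le(A_K-A_{k-1})+2J\delta\le3J\delta .
$$
So we may take $\tau=7J/K$ at the drivers. Then
$$
m\int_{\mathcal X\setminus W}\tau^2d\rho_X\le J\Lambda(7J/K)^2+8\ell(K+1)\zeta^2\le C_0J\ell ,
$$
which proves (b).
\end{IEEEproof}

\subsection{The risk bounds}

By Theorem \ref{T3}(c), the event $\Omega^c$ contributes at most $8J\Lambda2^{-6\ell}\le9216\,\ell\,2^{-4\ell}\le\Xi$ to $m\E\cR(f_{u_\sigma,K})$. Together with (b), this yields
\begin{equation}\label{oracle}
m\,\E\cR(f_{u_\sigma,K})\le2\Xi+\epsilon\,\E\Big[\mathbf 1_\Omega\sum_{w\in W}\big(\pi f_{u_\sigma,K}(w)-f_\rho(w)\big)^2\Big].
\end{equation}
We shall also use $P\ge K\ell/4$ and $\zeta^2P\le1$. Put
$$
Z_f(x,y)=(\pi f(x)-y)^2-(f_\rho(x)-y)^2,\qquad \cV(f)=\sum_{j=m+1}^{2m}Z_f(x_j,y_j).
$$
The hold-out estimate satisfies
\begin{equation}\label{erm}
\cV(\hat f)\le\cV(f_{u,k})+1\qquad\text{for all }u\in U,\ k\le K .
\end{equation}

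\begin{IEEEproof}[Proof of Theorem \ref{T1}, lower bound]
Let $B=\min\{\log N,K\log n,m\}$ and $\ell_0=\lfloor\frac16\log_2n\rfloor$. Note that $2^{\ell_0}\ge K$. We apply Theorem \ref{T3} with $\epsilon=1/(8L)$ and with an even number $k\le K$ in place of $K$. In the interval case we take $J=\lceil\kappa k\rceil$.

Choose $\kappa>0$ small, then an even $K_0$ large, and then $c_1>0$ small. With suitable choices, the conditions
\begin{equation}\label{choice}
K_0\le k\le\min\{K,2^\ell\},\qquad \ell\le\ell_0,\qquad k\ell\le c_1B
\end{equation}
imply the hypotheses of Theorem \ref{T3} and the inequality $2\Xi+1\le P/(64L^2)$. Indeed, $2J\Lambda\le4608k\ell/\kappa$ and $\Xi/P\le4C_0(\kappa+1/k)$ in both cases.

For $\sigma\in\{-1,1\}^W$, let $\rho_\sigma$ have response $\sigma(w)$ at each $w\in W$. A rare point is observed with probability at most $\epsilon$. By Theorem \ref{T3}(a) and \eqref{oracle}, under $\rho_\sigma$,
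$$
m\,\E\cR(f_{u_\sigma,k})\le2\Xi+1+\epsilon^2P .
$$
Now draw $\sigma$ uniformly. If $w$ is absent from all $2m$ samples, then $\sigma(w)$ is uniform given the data, and any prediction at $w$ has conditional mean squared error at least $1$. The average of $m\E\cR(\tilde f)$ over $\sigma$ is therefore at least $\epsilon P(1-\epsilon/m)^{2m}\ge3\epsilon P/4$, for every estimator $\tilde f$. Consequently,
$$
m\Delta_L\ge\tfrac34\epsilon P-L\epsilon^2P-L(2\Xi+1)\ge\tfrac12\epsilon P\ge\frac{k\ell}{64L}.
$$

It remains to satisfy \eqref{choice} with $k\ell\ge cB$. As $N\ge K$ and $K,m\ge C$, we may assume that $B$ is large and $K\ge K_0$. Let $\ell=\min\{\ell_0,\lfloor c_1B/K_0\rfloor\}$, and let $k$ be the largest even integer not exceeding $\min\{K,c_1B/\ell\}$. Then $k\ge K_0$. If $\ell=\ell_0$, we have $k\le2^\ell$ and $k\ell\ge\frac12\min\{K\ell_0,c_1B\}\ge cB$. Otherwise $k\le2K_0\le2^\ell$ and $k\ell\ge K_0\ell\ge c_1B/2$.
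\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T1}, upper bound]
We combine a count of the possible paths, in the spirit of \cite{BS}, with a standard bracketing argument. Condition on the learning set.

Fix a sequence $g_1,\dots,g_k$ of learners with nonzero empirical norms, where $k\le K$. Let $\phi_u$ be the result of applying Step 3 along this sequence. For each $x$, the value $\phi_u(x)$ is affine in each of $\alpha_2,\dots,\alpha_k$. It is thus a rational function of $u$ of degree less than $K$, with no pole in $[1,\infty)$. It has at most $2K$ intervals of monotonicity, so $u\mapsto\pi\phi_u(x)$ has total variation at most $4K$.

Let $T(u)$ be the $\rho_X$-integral of the variation over $[1,u]$. The sets $\{u:j/m\le T(u)<(j+1)/m\}$ divide $[1,\infty)$ into at most $4Km+1$ intervals. On each of them, the oscillation $e(x)$ of $\pi\phi_u(x)$ satisfies $0\le e\le2$ and $\int e\,d\rho_X\le1/m$.

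All candidates are therefore covered by $N_*\le Kn^K(4Km+1)$ classes. Each class has a representative $\psi$ and a function $e$ as above, with $|Z_f-Z_\psi|\le4e$ for all its members $f$. If $U$ is finite, we may instead use $N_*=NK$ singletons with $e=0$. Under the assumptions of the theorem, the better choice gives $\log N_*\le C\min\{\log N,K\log n\}$.

We have $|Z_\psi|\le4$, $\E Z_\psi=\cR(\psi)$ and $\E Z_\psi^2\le16\cR(\psi)$. For $t=(1-1/L)/16$, it follows that
$$
\E\exp(-tZ_\psi)\le1-t\cR(\psi)+16t^2\cR(\psi)\le\exp(-t\cR(\psi)/L).
$$
Also $\E\exp(e/2)\le1+1/m$. By independence and Jensen's inequality,
$$
\E\max_\psi\big\{m\cR(\psi)/L-\cV(\psi)\big\}\le\frac{\log N_*}t,\qquad
\E\max_e\sum_{j>m}e(x_j)\le2(1+\log N_*).
$$
Apply these bounds to the class of $\hat f$ and use \eqref{erm}. For every $u\in U$ and $k\le K$, we obtain
$$
\frac mL\,\E\cR(\hat f)\le m\cR(f_{u,k})+13+(8+1/t)\log N_* .
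$$
We finish by averaging over the learning set and noting that $\cR\le4$ always holds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T2}]
Apply Theorem \ref{T3} with $\ell=\lfloor\frac16\log_2n\rfloor$ and $\epsilon=1/4$. In the interval case, take $J=\max\{2,\lceil4608\ell K^2/m\rceil\}$. For large $C$ and small $c$, the hypotheses hold and
\begin{equation}\label{small}
3\zeta P+\Xi+1\le P/90 .
\end{equation}
Let the responses on $W$ be independent uniform signs, so that $f_\rho=0$ there. For $\sigma=0$, \eqref{oracle} gives $\E\cR(f_{u_\sigma,K})\le(2\Xi+1)/m$. This is the asserted oracle bound in both cases.

Let $Y_w$ be the sum of the validation responses at $w\in W$. Let $V$ be the set of unobserved rare points that occur exactly once in the validation set. Each rare point lies in $V$ with probability $\epsilon(1-\epsilon/m)^{2m-1}\ge1/8$. Hence
$$
\E[\mathbf 1_\Omega|V|]\ge P/8-2^{-6\ell}P\ge P/9 .
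$$
Define $\sigma(w)=Y_w$ on $V$ and $\sigma(w)=0$ elsewhere. Theorem \ref{T3} holds on $\Omega$ for all patterns at once, so it applies to this random pattern.

On $\Omega$, a validation sample in $V$ contributes at most $-1+3\zeta$ to $\cV(f_{u_\sigma,K})$. A sample in $W\setminus V$ contributes at most $3\zeta$, and a sample $x\notin W$ contributes at most $\tau(x)^2$. By \eqref{erm} and \eqref{small},
$$
\E[\mathbf 1_\Omega\cV(\hat f)]\le-P/9+3\zeta P+\Xi+1\le-P/10 .
$$
There is no noise outside $W$, so expanding the squares gives $\cV(\hat f)\ge-2\sum_w|\pi\hat f(w)||Y_w|$. Moreover, $\E Y_w^2=\epsilon$ and $\epsilon\sum_w(\pi\hat f(w))^2\le m\cR(\hat f)$. The Cauchy--Schwarz inequality yields
$$
P/10\le2\big(mP\,\E\cR(\hat f)\big)^{1/2}.
$$
Thus $\E\cR(\hat f)\ge P/(400m)\ge cK\log n/m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{P1}]
Use the construction of the integer case with two changes at the registers $z_i$, $3\le i\le K$. The response there becomes $\eta^i/\lambda$. The coefficient $h_i$ becomes $1/\lambda$ at stage 1 and $0$ at stage 2. Encode $\sigma$ by $\nu=1-\lambda\omega$.

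Now $A_k=1$ for all $k\ge1$. An unused driver has $p=1$ and gives the step size $q=\nu$, while the dictionary is built with $p^0=q^0=1$. A used driver has residual $1-\nu+o(1)<1/2$, so Steps 1 and 2 in the proof of Lemma \ref{L2} apply.

In Step 3, we have $r_1\le1-\nu\le p/2$ after the first step. We have $r_2=\nu>1/2$ at step 2, which gives \eqref{near} there, and $r_2=0$ afterwards. After the first two steps, $r_i=(1-\nu)/\lambda=\omega$ for $3\le i\le K$. Since $|q/q^0-1|\le\lambda$, estimate \eqref{read} still holds. The value left in a register $z_t$ is at most $(1/15+2G\lambda)Q^{-t}$, so \eqref{old} holds too. Step 4 follows as before.

Up to $o(1)$, the final estimate equals $\nu$ at the drivers and $\nu\sigma(w)$ at the unobserved rare points. This gives Theorem \ref{T3}, and with it both lower bounds. For the upper bound, the estimate along a fixed sequence of learners is a polynomial of degree at most $K$ in $\nu$, so the same bound on its variation applies.
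\end{IEEEproof}

\section{Conclusion}

We have determined how far the guarantee for selecting the shrinkage degree of $L_2$-RBoosting can be improved. Firstly, the minimax price of tuning is of order $\min\{\log N,K\log n,m\}/m$. Hold-out selection is optimal in this sense, and a remainder $\log m/m$ over all shrinkage degrees is impossible for any method. Secondly, hold-out selection can turn a risk of order $1/m$ into a constant one by fitting the validation noise through $u$ alone. Thirdly, both facts come from the ability of one deterministic parameter to prescribe about $K\log n$ predictions on most training samples.

Our lower bounds are worst-case statements. The dictionary and the distribution depend on $m$, the weak learners take values at very different scales, and the responses at the drivers and registers are noiseless. We do not know whether the same price is paid by regression trees, or under noise whose variance is bounded below everywhere.

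\end{document}
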